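# Two Random Blocks in Subsampling for Almost Periodically Correlated Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Lenart and Pipień on the consistency of subsampling for the magnitude of a Fourier coefficient of the mean, estimated from a demeaned almost periodically correlated (APC) time series. Two blocks drawn at random are asymptotically independent, and by Slutsky's lemma they remain so after demeaning. Expanding one square then gives consistency. No sandwich lemma, covariance summation or convergence of quantiles enters this argument. We also prove the underlying limit law, which the original proof quotes.

**Keywords:** almost periodically correlated time series, subsampling, strong mixing, Hoeffding's condition.

## 1 Introduction

Time series whose mean and covariance are periodic go back to Gladyshev (1961). Business cycles recur less regularly, and Lenart and Pipień (2012) therefore modelled them by an almost periodic mean. In their model a cycle of length $2\pi/\psi$ is present when the Fourier coefficient $m(\psi)$ of the mean is non-zero. Their main result, Theorem 8.2, states that subsampling gives consistent inference about $|m(\psi)|$ after the sample mean has been subtracted from the data.

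Demeaning makes every block statistic depend on the whole sample, so mixing cannot be applied to these statistics directly. Lenart and Pipień introduce an auxiliary empirical distribution function and an event that controls all blocks at once. A lemma places the subsampling distribution between two shifts of the auxiliary one on this event, and the event is shown to have probability tending to one. The remaining steps are left to the proof of Theorem 4.2.1 in Politis et al. (1999). They are a variance bound by summation of covariances, the removal of the shifts, uniformity, and the convergence of quantiles. Related subsampling results appear in Lenart (2011a, 2018) and Tewes et al. (2019), but we know of no other proof of this theorem.

The purpose of this paper is to replace that scheme by an argument about one pair of random variables, the statistics of two randomly chosen blocks. For such a pair, demeaning is an ordinary $o_p(1)$ perturbation.

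The device of two conditionally independent replicates is due to Hoeffding (1952); see also Dümbgen and Del Conte-Zerial (2013) and Bücher and Kojadinovic (2019). Chung and Romano (2013) combine it with Slutsky's lemma for permutation tests. The closest work is Kojadinovic and Stemikovskaya (2019), who formulate subsampling consistency for stationary series through two random blocks. In the mixing case they deduce that formulation from a general subsampling theorem. Here it is read off from the definition of mixing, and consistency is deduced from it. Our treatment of coverage uses the probability integral transform, as in Beran (1987). The proof of the limit law adapts the Lindeberg method of Rio (1997); see also Neumann (2013). No result from these papers is assumed.

## 2 Basic notation and definitions

A function on $\mathbb Z$ is almost periodic if it is a uniform limit of trigonometric polynomials. Such functions are bounded, closed under products and determined by their Fourier coefficients. Their averages over $\{c+1,\dots,c+d\}$ converge as $d\to\infty$, uniformly in $c$, to a limit independent of $c$; see Corduneanu (1989).

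Throughout, $\{X_t:t\in\mathbb Z\}$ is a real APC series. This means that $\mu(t)=EX_t$ and $B(t,\tau)=\operatorname{cov}(X_t,X_{t+\tau})$ are almost periodic in $t$ for each $\tau$. In particular, $\sup_t EX_t^2<\infty$. Put
$$m(\psi)=\lim_{n\to\infty}\frac1n\sum_{t=1}^n\mu(t)e^{-i\psi t},\qquad \Psi=\{\psi\in[0,2\pi):m(\psi)\ne0\}.$$

**Definition 2.1.** Let $\alpha_X(s)$ be the supremum of $|P(A\cap A')-P(A)P(A')|$ over all $t$, all $A\in\sigma(X_j:j\le t)$ and all $A'\in\sigma(X_j:j\ge t+s)$. The series is *strongly mixing* if $\alpha_X(s)\to0$.

We shall use the bound for a geometric sum,
$$\Big|\sum_{j=c+1}^{c+d}e^{ixj}\Big|\le|\operatorname{cosec}(x/2)|,\qquad x\notin2\pi\mathbb Z.\tag{1}$$

## 3 Estimation problem

Fix $\psi\in(0,2\pi)$. We write $m=m(\psi)$ and omit $\psi$ from the other symbols. With $\bar X_n=n^{-1}\sum_{t=1}^nX_t$, the raw and demeaned estimators of $m$ on a block are
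$$\hat m^{c,d}=\frac1d\sum_{j=c+1}^{c+d}X_je^{-i\psi j},\qquad \hat r_n^{c,d}=\frac1d\sum_{j=c+1}^{c+d}(X_j-\bar X_n)e^{-i\psi j},$$
and $\hat r_n=\hat r_n^{0,n}$. The distribution function $J$ to be estimated is the limit in
$$\sqrt{d_n}\,\big(|\hat m^{c_n,d_n}|-|m|\big)\xrightarrow{d}J\quad\text{for all integer sequences }c_n\ge0,\ d_n\to\infty.\tag{2}$$
This limit law is due to Lenart (2011b), from where Lenart and Pipień quote it. To keep the paper self-contained, Theorem 6.1 in the Appendix derives it from the usual moment and mixing conditions.

## 4 Subsampling procedure and consistency

Let $b=b(n)\to\infty$ with $b/n\to0$, and put $q=n-b+1$. The subsampling distribution and its quantiles are
$$\tilde L_{n,b}(x)=\frac1q\sum_{t=1}^q\mathbf 1\big\{\sqrt b\,(|\hat r_n^{t-1,b}|-|\hat r_n|)\le x\big\},\qquad \tilde c_{n,b}(1-\alpha)=\inf\{x:\tilde L_{n,b}(x)\ge1-\alpha\}.$$
Theorem 6.2 in the Appendix gives all three conclusions of Lenart and Pipień: pointwise consistency, uniform consistency and correct asymptotic coverage.

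Those authors specify their hypotheses by reference to Theorem 2.2 of Lenart (2011b), whose text we have not consulted. To be independent of its wording, Theorem 6.2 assumes only the three properties that their proof draws from those hypotheses: strong mixing, the limit law (2), and continuity of $J$. It requires no mixing rate and no further restriction on $b$, and it covers $m=0$ and $m\ne0$ together.

Continuity of $J$ is in fact forced by the conclusions. Suppose that $J$ has an atom at $x_0$. Uniform consistency then gives $P(\tilde c_{n,b}(1-\alpha)=x_0)\to1$ whenever $J(x_0-)<1-\alpha<J(x_0)$. All these levels have asymptotically the same coverage, which cannot be correct for each of them.

## 5 Concluding remarks

The first two moments of $\tilde L_{n,b}(x)$ are probabilities concerning one and two random blocks. This is why no auxiliary empirical distribution is needed, and why mixing is used only through its definition. Coverage follows because the rank of the full-sample statistic among the block statistics is asymptotically uniform. From the earlier proof we retain the use of (1) to bound the effect of demeaning, and Pólya's grid argument for uniformity.

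The proof of Theorem 6.2 replaces both the proof printed by Lenart and Pipień and the steps they leave to Politis et al. (1999). It can be read on its own. A reader who accepts (2), as they do, may skip Theorem 6.1.

## 6 Appendix

**Assumption 6.1.** For some $\delta>0$,
$$\sum_{\lambda\in\Psi\setminus\{\psi\}}\Big|m(\lambda)\operatorname{cosec}\frac{\lambda-\psi}2\Big|<\infty,\qquad \sup_t\|X_t\|_{2+\delta}<\infty,\qquad \sum_{s\ge1}\alpha_X(s)^{\delta/(2+\delta)}<\infty .$$

**Theorem 6.1.** *Under Assumption 6.1 there is a centred Gaussian vector $W$ in $\mathbb C=\mathbb R^2$ such that (2) holds, where $J$ is the law of $|W|$ if $m=0$ and of $\operatorname{Re}(\bar mW)/|m|$ if $m\neq0$. This law is continuous unless it is the point mass at zero. In particular, it is continuous if $W$ has a nonsingular covariance matrix.*

*Proof.* We use the inequality of Davydov (1968). If $U$ is a function of $(X_j)_{j\le t}$, $U'$ is a function of $(X_j)_{j\ge t+s}$, and $p,p'\in(1,\infty]$ satisfy $1/p+1/p'<1$, then
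$$|E[UU']-EU\,EU'|\le C\,\alpha_X(s)^{1-1/p-1/p'}\|U\|_p\|U'\|_{p'}\tag{3}$$
with an absolute constant $C$. Both $(p,p')=(2+\delta,2+\delta)$ and $(p,p')=(\infty,1+\delta/2)$ give the summable factor $a(s)=\alpha_X(s)^{\delta/(2+\delta)}$.

Fix $u,v\in\mathbb R$ and put $w(t)=u\cos\psi t-v\sin\psi t$. Let $Y_k=w(c+k)(X_{c+k}-\mu(c+k))$ for $k\ge1$, and $Y_k=0$ for $k\le0$. Define
$$S_k=d^{-1/2}\sum_{j\le k}Y_j,\qquad G_k=e^{iS_k},\qquad\varphi_k=EG_k,\qquad V_k=ES_k^2 .$$
Then $\varphi_d$ is the characteristic function of $\sqrt d\,(\hat m^{c,d}-E\hat m^{c,d})$ at $(u,v)$. Put $\eta=\min(\delta,1)$. All estimates below refer to $d\to\infty$ and are uniform in $c$ and $1\le k\le d$.

*Variance.* We have
$$V_d=\sum_{\tau\in\mathbb Z}\ \frac1d\sum_{t:\ c<t,\,t+\tau\le c+d}w(t)w(t+\tau)B(t,\tau).$$
Each inner average converges by almost periodicity, and for $\tau\ne0$ it is $O(a(|\tau|))$ by (3). Hence $V_d\to\sigma^2(u,v)$, a non-negative quadratic form.

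*Normality.* For fixed $\tau\ge0$,
$$E[Y_kY_{k-\tau}G_{k-\tau-1}]=E[Y_kY_{k-\tau}]\,EG_{k-1}+o(1).\tag{4}$$
To see this, take $h=\lceil d^{1/4}\rceil$ and replace both $G$'s by $G_{k-\tau-h}$. By $|e^{ix}-e^{iy}|\le2|x-y|^\eta$ and Hölder's inequality, this costs $O(((h+\tau)/\sqrt d)^\eta)$. The two sides then differ by $O(a(h))$, by (3).

The Taylor bound $|e^{ix}-1-ix+x^2/2|\le|x|^{2+\eta}$, followed by telescoping $G_{k-1}$ and using $EY_k=0$, gives
$$d(\varphi_k-\varphi_{k-1})=i\sum_{\tau\ge1}\sqrt d\,E[Y_k(G_{k-\tau}-G_{k-\tau-1})]-\tfrac12E[Y_k^2G_{k-1}]+o(1).$$
Since $\sqrt d\,|G_j-G_{j-1}|\le|Y_j|$, the $\tau$-th summand is $O(a(\tau))$ by (3). For fixed $\tau$ it equals $iE[Y_kY_{k-\tau}]\varphi_{k-1}+o(1)$, by $|e^{ix}-1-ix|\le2|x|^{1+\eta}$ and (4). Dominated convergence in $\tau$, together with (4) for $\tau=0$, yields
$$\varphi_k-\varphi_{k-1}=-\frac{\varphi_{k-1}}{2d}\Big(EY_k^2+2\sum_{\tau\ge1}E[Y_kY_{k-\tau}]\Big)+o(1/d)=-\tfrac12(V_k-V_{k-1})\varphi_{k-1}+o(1/d).$$
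By (3), $V_k-V_{k-1}=O(1/d)$, so $V_k=O(1)$. It follows that $\varphi_ke^{V_k/2}-\varphi_{k-1}e^{V_{k-1}/2}=o(1/d)$. Summing over $k$ gives $\varphi_d\to e^{-\sigma^2(u,v)/2}$, which is the characteristic function of a centred Gaussian vector $W$.

*Bias and modulus.* Since $|\operatorname{cosec}|\ge1$, the Fourier series of $\mu$ converges absolutely and therefore equals $\mu$. By (1) and the first condition of Assumption 6.1, $E\hat m^{c,d}-m=O(1/d)$. Lévy's continuity theorem now gives $\sqrt{d_n}(\hat m^{c_n,d_n}-m)\xrightarrow{d}W$. This implies (2), by continuous mapping if $m=0$ and by the delta method if $m\ne0$.

If $m\neq0$, then $J$ is centred normal. If $m=0$ and $W$ is not almost surely zero, then $W$ has a density on the plane or on a line, so $|W|$ has no atoms. ∎

**Theorem 6.2.** *Let $\psi\in(0,2\pi)$ and let $\{X_t\}$ be a strongly mixing APC series satisfying (2) with $J$ continuous. If $b\to\infty$ and $b/n\to0$, then*

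*(i) $\tilde L_{n,b}(x)\xrightarrow{p}J(x)$ for every $x\in\mathbb R$;*

*(ii) $\sup_x|\tilde L_{n,b}(x)-J(x)|\xrightarrow{p}0$;*

*(iii) $P\big(\sqrt n\,(|\hat r_n|-|m|)\le\tilde c_{n,b}(1-\alpha)\big)\to1-\alpha$ for every $\alpha\in(0,1)$.*

*Proof.* Put
$$Z_t=\sqrt b\,(|\hat m^{t-1,b}|-|m|),\qquad\tilde Z_t=\sqrt b\,(|\hat r_n^{t-1,b}|-|\hat r_n|),\qquad T_n=\sqrt n\,(|\hat r_n|-|m|).$$
Let $I$ and $K$ be uniform on $\{1,\dots,q\}$, independent of each other and of the series.

*Two random blocks.* Applying (2) to the maximising block shows that $\max_{t\le q}|P(Z_t\le x)-J(x)|\to0$ for each $x$. If $|s-t|\ge2b$, Definition 2.1 gives
$$|P(Z_s\le x,\,Z_t\le y)-P(Z_s\le x)P(Z_t\le y)|\le\alpha_X(b)\to0 .$$
Also $P(|I-K|<2b)\le4b/q\to0$. Averaging over $(s,t)$, we obtain $(Z_I,Z_K)\xrightarrow{d}J\otimes J$.

*Demeaning.* The means $E|\bar X_n|$ are bounded, and by (1), for every $c$ and $d$,
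$$\sqrt d\,|\hat r_n^{c,d}-\hat m^{c,d}|\le d^{-1/2}\,|\bar X_n|\operatorname{cosec}(\psi/2).$$
Taking $(c,d)=(0,n)$ and using (2) gives $T_n\xrightarrow{d}J$. Taking $(c,d)=(I-1,b)$ gives $\tilde Z_I-Z_I=o_p(1)-\sqrt{b/n}\,T_n=o_p(1)$, and likewise for $K$. By Slutsky's lemma, $(\tilde Z_I,\tilde Z_K)\xrightarrow{d}J\otimes J$.

(i) Given the series, $\tilde Z_I$ and $\tilde Z_K$ are independent with distribution function $\tilde L_{n,b}$. Therefore
$$E\big(\tilde L_{n,b}(x)-J(x)\big)^2=P(\tilde Z_I\le x,\,\tilde Z_K\le x)-2J(x)P(\tilde Z_I\le x)+J(x)^2\longrightarrow0 .$$

(ii) For any $k\ge2$, choose $x_j$ with $J(x_j)=j/k$ for $0<j<k$. By monotonicity and (i),
$$\sup_x|\tilde L_{n,b}(x)-J(x)|\le\frac1k+\max_j|\tilde L_{n,b}(x_j)-J(x_j)|=\frac1k+o_p(1).$$

(iii) Since $\tilde L_{n,b}$ is a step function, $T_n\le\tilde c_{n,b}(1-\alpha)$ holds exactly when the left limit $\tilde L_{n,b}(T_n-)$ is less than $1-\alpha$. By (ii) and the continuity of $J$,
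$$\tilde L_{n,b}(T_n-)=J(T_n)+o_p(1)\xrightarrow{d}\operatorname{Uniform}(0,1).$$
Hence the probability of this event tends to $1-\alpha$. ∎

## References

Beran, R. (1987). Prepivoting to reduce level error of confidence sets. *Biometrika* 74, 457–468.

Bücher, A. and Kojadinovic, I. (2019). A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. *J. Theoret. Probab.* 32. arXiv:1706.01031.

Chung, E. and Romano, J. P. (2013). Exact and asymptotically robust permutation tests. *Ann. Statist.* 41, 484–507.

Corduneanu, C. (1989). *Almost Periodic Functions*. Chelsea, New York.

Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.* 13, 691–696.

Dümbgen, L. and Del Conte-Zerial, P. (2013). On low-dimensional projections of high-dimensional distributions. *IMS Collections* 9, 91–104.

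Gladyshev, E. G. (1961). Periodically correlated random sequences. *Soviet Math. Dokl.* 2, 385–388.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23, 169–192.

Kojadinovic, I. and Stemikovskaya, K. (2019). Subsampling (weighted smooth) empirical copula processes. *J. Multivariate Anal.* 173. arXiv:1811.10957.

Lenart, Ł. (2011a). Asymptotic distributions and subsampling in spectral analysis for almost periodically correlated time series. *Bernoulli* 17, 290–319.

Lenart, Ł. (2011b). Manuscript cited under this label by Lenart and Pipień (2012). Published, to our knowledge, as: Non-parametric frequency identification and estimation in mean function for almost periodically correlated time series. *J. Multivariate Anal.* 115 (2013), 252–269.

Lenart, Ł. (2018). Generalized subsampling procedure for non-stationary time series. *Electron. J. Statist.* 12, 3875–3907.

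Lenart, Ł. and Pipień, M. (2012). Almost periodically correlated time series in business fluctuations analysis. arXiv:1204.4801; *Acta Phys. Polon. A* 123 (2013), 567.

Neumann, M. H. (2013). A central limit theorem for triangular arrays of weakly dependent random variables, with applications in statistics. *ESAIM Probab. Statist.* 17, 120–134.

Politis, D. N., Romano, J. P. and Wolf, M. (1999). *Subsampling*. Springer, New York.

Rio, E. (1997). About the Lindeberg method for strongly mixing sequences. *ESAIM Probab. Statist.* 1, 35–61.

Tewes, J., Politis, D. N. and Nordman, D. J. (2019). Convolved subsampling estimation with applications to block bootstrap. *Ann. Statist.* 47, 468–496.
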